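\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\msC{\mathscr{C}}
\def\bx{\overline{x}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Prob}{Prob}

\title{\bf Local analysis along a random line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small {\bf Abstract.}
We ask how much Gaussian noise it takes for the local analysis of a conic condition number to forget its base point. When the ill-posed inputs form a complex hypersurface the answer is, up to absolute constants, the median size of the smallest multiple of a Gaussian vector that makes the base point ill-posed. Above this level, if the variance is drawn uniformly from an interval $[\sigma^2,2\sigma^2]$, one random line also gives the logarithm of the perturbed condition number, with a mean error bounded independently of dimension and degree. Over the reals the base point is still remembered below this level, but it need not be forgotten above it.}
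\end{quote}

\section{Introduction}

In 1988 J.~Demmel~\cite{Demmel} showed that one can bound the probability that a numerical problem is ill-conditioned while knowing very little about the problem. What matters is that its condition number be {\em conic}, that is, of the form
$$
 \msC(x)=\frac{\|x\|}{\delta(x)},\qquad \delta(x):=\mathrm{dist}(x,\Sigma),
$$
for an algebraic cone $\Sigma$ of ill-posed inputs in $\R^n$ or $\C^n$. B\"urgisser, Cucker and Lotz~\cite{BCLcomplex,BCLreal} carried this over to the smoothed analysis of Spielman and Teng, in which one perturbs the worst possible input at random.

Cucker and Krick~\cite{CK} then proposed to keep the base point $\bx$ fixed. Their {\em local analysis} studies $\Exp\ln\msC(\bx+\sigma w)$, where $w$ is a standard Gaussian vector. For a real $\Sigma$ inside the zero set of a form $F$ of degree $d$, they bound it by a function of $n$, $d$, $\sigma$ and $\msC(\bx)$. The bound tends to $\ln\msC(\bx)+O(1)$ for small noise, and to a value independent of $\bx$ for large noise.

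Somewhere in between, the base point stops mattering. The question we address is: {\em for a given $\Sigma$ and a given $\bx$, at which noise level does this happen?}

To make it precise, put $m(\bx,\sigma):=\Exp\delta(\bx+\sigma w)$. We will see in Proposition~\ref{prop:bridge} that, for $\|\bx\|=1$,
\begin{equation}\label{eq:intro}
 \Exp\ln\msC(\bx+\sigma w)=\ln\frac{\sqrt{1+n\sigma^2}}{\sigma+m(\bx,\sigma)}+O(1+\ln d).
\end{equation}
So the main term depends on $\bx$ only while $m(\bx,\sigma)$ is large compared with $\sigma$. We look for a {\em crossover level} $r(\bx)$ with the following properties, where $c$ and $C$ are absolute constants.
\begin{description}
\item[(CR1)] If $\sigma\le c\,r(\bx)$ then $m(\bx,\sigma)\ge c\,r(\bx)$: the base point is remembered.
\item[(CR2)] If $\sigma\ge C\,r(\bx)$ then $m(\bx,\sigma)\le C\sigma$: the base point is forgotten.
\end{description}

It is not clear that such a level exists. The closest result we know concerns real matrix inversion, for which Hu, Song and Wu~\cite{HSW} recently determined $m$ up to constant factors in terms of singular values. Their formula puts the crossover of a matrix $A$ at $1/\|A^{-1}\|_{\mathrm{Frob}}$, which may be far below $\delta(A)=1/\|A^{-1}\|$. In particular, $n$, $d$ and $\msC(\bx)$ do not determine it.

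A general $\Sigma$ has no singular values, but one can always intersect it with a line. Let
$$
 \rho(x,w):=\inf\{|\lambda| : \lambda\in\C,\ F(x+\lambda w)=0\},
$$
and let $r(x)$ be the median of $\rho(x,w)$ for Gaussian $w$. Sampling $\rho$ takes $d+1$ evaluations of $F$ and the solution of one univariate equation. We prove that $r$ satisfies {\bf (CR1)} over both fields (Theorem~\ref{thm:general}), and that it satisfies {\bf (CR2)} whenever $\Sigma$ is the complex hypersurface $F=0$ (Theorem~\ref{thm:cross}). This is a Condition Number Theorem for the crossover: it is a distance to ill-posedness, taken in a random direction. Over the reals $r$ fails {\bf (CR2)} already for a quadric.

For complex hypersurfaces we obtain two further results. The first determines the local analysis above the crossover, including the part hidden in the error term of~\eqref{eq:intro}. Let $\sigma\ge2r(\bx)$, let $x$ be a Gaussian perturbation of $\bx$ whose variance is uniform in $[\sigma^2,2\sigma^2]$, and let $z$ be an independent Gaussian vector. Theorem~\ref{thm:line} shows that
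\begin{equation}\label{eq:line}
 \Exp\Big|\ln\msC(x)-\ln\frac{\|x\|}{\rho(x,z)}\Big|\le C.
\end{equation}
Thus a nonconvex minimization in $n$ variables is replaced by the smallest root of one polynomial in one variable. The constant is the same for all dimensions, degrees and singularities. The averaging over the variance cannot be dropped in general, but it is not needed in the average case $\bx=0$.

The second result says how early the crossover can come. For a unit base point of condition $\kappa\ge\sqrt2$, the least possible value of $r(\bx)$ is $n^{-\frac12+\frac1{2d}}/\kappa$, up to absolute constants (Theorem~\ref{thm:early}). For $\kappa=\sqrt2$, a complex quadric therefore tolerates noise of order $n^{-1/4}$, while a real one may forget the base point at $n^{-1/2}$.

Random directions have long been used to estimate first-order sensitivity; see Kenney and Laub~\cite{KL} and Armentano~\cite{Armentano}. For the nonlinear quantity $\gamma$ of Smale, B\"urgisser, Cucker and Lairez~\cite{BCLairez} give a Monte Carlo estimate within a factor polynomial in $n$ and $d$. We are not aware of an earlier estimate of $\delta$ that, like~\eqref{eq:line}, loses no factor depending on $n$ or $d$. Our main tools are P\'olya's capacity inequalities and a theorem of Klartag~\cite{Klartag} on tubes around complex varieties. We do not treat perturbations on spherical caps, and our two-sided results do not cover sets $\Sigma$ of higher codimension.

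\section{Notations and preliminaries}

Throughout, $\K$ is $\R$ or $\C$, $\beta:=\dim_\R\K$, and $n=N+1\ge2$. We write points of $\K^n$ as $x=(x_0,x')$ and put $e_0:=(1,0)$. The polynomial $F$ is a nonzero form of degree $d\ge1$ on $\K^n$. If $\K=\R$, then $\Sigma$ is a nonempty closed cone contained in the zero set of $F$. If $\K=\C$, then $\Sigma$ is {\em equal} to this zero set. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A standard Gaussian vector in $\K^k$ has independent centered coordinates with $\Exp|w_i|^2=1$, rotation invariant if $\K=\C$. Random variables introduced separately are independent, and $w$ is standard Gaussian in $\K^n$. As $F(w)\ne0$ almost surely, $\rho(x,w)$ is almost surely finite, and we set
$$
 r(x):=\min\{t\ge0:\ \Prob\{\rho(x,w)\le t\}\ge\tfrac12\}.
$$
Note that $\rho(x,\zeta z)=\rho(x,z)/|\zeta|$, and that $r(x)=0$ exactly when $F(x)=0$.

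For a $1$-Lipschitz function $f$ and $x=\bx+\sigma w$, Gaussian concentration and the Poincar\'e inequality (see~\cite{Ledoux}) give, for $t\ge0$,
\begin{equation}\label{eq:conc}
 \Prob\{\pm(f(x)-\Exp f(x))\ge t\sigma\}\le e^{-t^2/2},\qquad
 \mathrm{Var}\,f(x)\le\sigma^2/\beta .
\end{equation}

Klartag's theorem~\cite[Thm.~1.1]{Klartag}, for a single equation, reads as follows. Let $Z\neq\emptyset$ be the zero set of an entire function on $\C^n$, and let $H$ be an affine complex hyperplane at the same distance from the origin. Then, for each $t>0$, the $t$-neighborhood of $Z$ has at least the Gaussian measure of the $t$-neighborhood of $H$. For $\K=\C$ this says that $\delta(x+\tau w)$ is stochastically dominated by $|\delta(x)+\tau w_0|$. Hence
\begin{equation}\label{eq:klartag}
 \Exp\delta(x+\tau w)^2\le\delta(x)^2+\tau^2\qquad(x\in\C^n,\ \tau\ge0).
\end{equation}

We also use classical estimates, going back to P\'olya, for a compact set $E\subset\C$ of logarithmic capacity at most $t$ \cite[\S5.3]{Ransford}. Its area is at most $\pi t^2$, and $E\cap\R$ has length at most $4t$. If $t<1$, it covers a fraction at most $\frac2\pi\arcsin t$ of the unit circle.

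For a polynomial $P$ on $\C^k$ put $\rho_P(z):=\inf\{|\lambda|:P(\lambda z)=0\}$. The next lemma uses a standard argument of pluripotential theory, in the spirit of Sibony and Wong~\cite{SW}.

\begin{lemma}\label{lem:cap}
Assume $\rho_P(y)\le1$. For all $z\in\C^k$ and $t>0$, the set $E:=\{\zeta\in\C:\rho_P(\zeta y+z)\ge1/t\}$ is compact and has capacity at most $t$.
\end{lemma}

\begin{proof}
If $P(0)=0$ then $E$ is empty. Otherwise $h(z):=1/\rho_P(z)$ is the spectral radius of the companion matrix of the monic polynomial $\mu\mapsto\mu^{\deg P}P(z/\mu)/P(0)$, whose entries are polynomials in $z$. So $h$ is continuous, and
$$
 u(\zeta):=\ln\big(h(\zeta y+z)/t\big)
$$
is subharmonic by Vesentini's theorem~\cite[\S6.4]{Ransford}. By homogeneity, $u(\zeta)-\ln|\zeta|\to\ln(h(y)/t)\ge-\ln t$ as $\zeta\to\infty$. Thus $E=\{u\le0\}$ is compact.

If $E$ has positive capacity, let $g$ be the Green function of the unbounded component of its complement, with pole at infinity. The maximum principle gives $u\le g$ there. Since $g(\zeta)-\ln|\zeta|\to-\ln\mathrm{cap}(E)$, we get $\mathrm{cap}(E)\le t$.
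\end{proof}

\begin{lemma}\label{lem:polya}
Let $y\in\K^k$ satisfy $\rho_P(y)\le1$ and $\|y\|\le a$, where $a>0$. For $v$ standard Gaussian in $\K^k$ and $K>0$,
$$
 \Prob\{\rho_P(v)\ge Ka\}\le
 \begin{cases}1.6/K&\text{if }\K=\R,\\ 1-e^{-1/K^2}&\text{if }\K=\C.\end{cases}
$$
\end{lemma}

\begin{proof}
We may assume $P(0)\ne0$, so $y\ne0$. Write $v=\xi y/\|y\|+v'$ with $v'\perp y$, and fix $v'$. By Lemma~\ref{lem:cap}, the event confines the Gaussian scalar $\xi$ to a set of capacity at most $1/K$. In the real case its measure is at most $4/(K\sqrt{2\pi})$. In the complex case its measure is at most that of the centered disc of area $\pi/K^2$.
\end{proof}

Take $P=F(x+\,\cdot\,)$ and let $x+y$ be a point of $\Sigma$ nearest to $x\notin\Sigma$. For either field, and $z$ standard Gaussian in $\C^n$, we obtain
\begin{equation}\label{eq:easy}
 \Prob\{\rho(x,z)\ge K\delta(x)\}\le1-e^{-1/K^2}\le K^{-2}.
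\end{equation}

\section{The general case}

In this section $\K$ is either field. We first replace the degree by a local quantity. Let $x=\bx+\sigma w$, let $z$ be standard Gaussian in $\C^n$, and let $\lambda_1,\dots,\lambda_d$ be the roots of $F(x+\lambda z)$. The {\em local degree} is the weighted count of the roots within the reach of the noise,
$$
 D(\bx,\sigma):=\Exp\sum_{j}\ln^+\frac{\sigma}{|\lambda_j|}.
$$

\begin{theorem}\label{thm:general}
Let $\bx\in\K^n$ and $\sigma>0$. Then
$$
 m(\bx,\sigma)\ge\frac{r(\bx)}8-3\sigma,
$$
so {\bf (CR1)} holds with $c=1/48$. Moreover $D(\bx,\sigma)\le d$ and, if $\|\bx\|=1$,
$$
 \Exp\ln\msC(\bx+\sigma w)\le\ln\frac{\sqrt{1+n\sigma^2}}{\sigma+r(\bx)}+\frac1\beta\ln\big(1+D(\bx,\sigma)\big)+C .
$$
\end{theorem}

We split the proof into two propositions. The tail bound in the first will be needed in Section~\ref{sec:line}.

\begin{proposition}\label{prop:below}
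For $\bx\in\K^n$ and $\sigma>0$ we have $m(\bx,\sigma)\ge r(\bx)/8-3\sigma$ and
\begin{equation}\label{eq:tail}
 \Prob\{\rho(\bx,w)\le\sigma\}\le\exp\Big(-\frac12\Big(\frac{r(\bx)}{8\sigma}-3\Big)_+^2\Big).
\end{equation}
\end{proposition}

\begin{proof}
We may assume $F(\bx)\neq0$. The set
$$
 \Sigma^*:=\{y\in\K^n:\rho(\bx,y-\bx)\le1\}
$$
is closed and contains $\Sigma$. Let $m^*\le m(\bx,\sigma)$ be the mean distance from $x=\bx+\sigma w$ to $\Sigma^*$. Since $\rho(\bx,w)\le\sigma$ means $x\in\Sigma^*$, both claims follow, using~\eqref{eq:conc}, from the inequality $r(\bx)\le8(m^*+3\sigma)$.

Put $\tau:=m^*+2\sigma$. Except with probability $e^{-2}<0.14$, there is $y\in\Sigma^*$ with $\|y-x\|\le\tau$. Fix such a $w$, and consider the polynomial in $n+1$ variables
$$
 P(\zeta,z):=F(\bx+\zeta\sigma w+\tau z).
$$
The vector $(1,(y-x)/\tau)$ has norm at most $\sqrt2$, and $\rho_P\le1$ at this vector. Let $(\zeta,z)$ be standard Gaussian in $\K^{n+1}$. Lemma~\ref{lem:polya} with $K=4\sqrt2$ gives $\rho(\bx,\zeta\sigma w+\tau z)<8$, except with probability $0.29$. Also $|\zeta|\le2$, except with probability $0.05$.

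Now let $w$ vary as well. The three exceptional probabilities add up to less than $\frac12$, and $(\zeta\sigma w+\tau z)/\sqrt{|\zeta|^2\sigma^2+\tau^2}$ is standard Gaussian in $\K^n$. Therefore
$r(\bx)\le8\sqrt{4\sigma^2+\tau^2}\le8(m^*+3\sigma)$.
\end{proof}

\begin{proposition}\label{prop:bridge}
Write $m=m(\bx,\sigma)$ and $D=D(\bx,\sigma)$. Then $D\le d$ and, if $\|\bx\|=1$,
$$
 -C\ \le\ \Exp\ln\msC(\bx+\sigma w)-\ln\frac{\sqrt{1+n\sigma^2}}{\sigma+m}\ \le\ \frac1\beta\ln(1+D)+C .
$$
\end{proposition}

\begin{proof}
Keep $x$, $z$ and the $\lambda_j$ as above. By Jensen's formula and the invariance of $z$ under phases,
$$
 J(\tau):=\Exp\sum_j\ln^+\frac{\tau}{|\lambda_j|}=\Exp\ln|F(x+\tau z)|-\Exp\ln|F(x)|.
$$
Let $\tilde w$ be an independent copy of $w$, and define
\begin{align*}
 W(\zeta)&:=\zeta w, & u(\tau)&:=\tfrac12\ln(1+\tau^2/\sigma^2) &&\text{if }\K=\C,\\
 W(\zeta)&:=\tfrac12\big(\zeta(w+i\tilde w)+\zeta^{-1}(w-i\tilde w)\big), & u(\tau)&:=\operatorname{arsinh}\tfrac{\tau}{\sqrt2\sigma} &&\text{if }\K=\R.
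\end{align*}
In both cases $W(1)=w$, the law of $W(\zeta)$ depends only on $|\zeta|$, and $x+\tau z$ has the law of $\bx+\sigma W(e^{u(\tau)})$. Hence $J(\tau)=\Phi(u(\tau))-\Phi(0)$, where $\Phi(u):=\Exp\ln|F(\bx+\sigma W(e^u))|$.

The function $F(\bx+\sigma W(\zeta))$ is a Laurent polynomial in $\zeta$ with exponents at most $d$. The mean of its log-modulus over $|\zeta|=e^u$ is convex in $u$, with slope at most $d$, and so the same holds for $\Phi$. It follows that $D=J(\sigma)\le d\,u(\sigma)\le d$ and that, for $\tau\le\sigma$,
$$
 J(\tau)\le D\,\frac{u(\tau)}{u(\sigma)}\le\frac32D\Big(\frac\tau\sigma\Big)^\beta .
$$
Choose $\tau:=\sigma(1+D)^{-1/\beta}$. By~\eqref{eq:easy},
$$
 \Exp\ln^+\frac\tau{\delta(x)}\le\Exp\ln^+\frac{\tau}{\rho(x,z)}+\Exp\ln^+\frac{\rho(x,z)}{\delta(x)}\le J(\tau)+\frac12\le2 .
$$
With $b:=\max\{\sigma,m/2\}\ge(\sigma+m)/3$ we have, pointwise,
$$
 \ln\frac1{\delta(x)}\le\ln\frac1b+\mathbf 1_{\{\delta(x)<b\}}\ln\frac b\sigma+\ln\frac\sigma\tau+\ln^+\frac\tau{\delta(x)}.
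$$
The second term vanishes if $b=\sigma$. Otherwise its mean is at most $e^{-b^2/2\sigma^2}\ln(b/\sigma)\le1$, by~\eqref{eq:conc}. Using Jensen's inequality for the lower bound, we conclude that
$$
 \ln\frac1{\sigma+m}\le\Exp\ln\frac1{\delta(x)}\le\ln\frac3{\sigma+m}+\frac1\beta\ln(1+D)+3 .
$$

It remains to see that $\Exp\ln\|x\|^2=\ln S+O(1)$, where $S:=\Exp\|x\|^2=1+n\sigma^2$. The upper bound is Jensen's inequality. For the lower one put $a_i:=\Exp|x_i|^2$. Concavity gives $\ln(\|x\|^2/S)\ge\sum_i(a_i/S)\ln(|x_i|^2/a_i)$. Finally, $\Exp\ln|\xi|^2\ge-C$ for every Gaussian scalar $\xi$, centered or not, with $\Exp|\xi|^2=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Proposition~\ref{prop:below} gives the first inequality, which implies $\sigma+r(\bx)\le25(\sigma+m(\bx,\sigma))$. Now apply Proposition~\ref{prop:bridge}.
\end{proof}

\begin{example}
Let $\K=\R$, let $\Sigma$ be the zero set of $x_0^2-\|x'\|^2$, and let $\bx=e_0$. Then $\sqrt2\,\delta(x)=\big||x_0|-\|x'\|\big|$ and $\rho(\bx,w)=1/(\|w'\|+|w_0|)$, so $\sqrt N\,r(\bx)\to1$ as $N\to\infty$. Take $\sigma=a/\sqrt N$. For $a=1$,
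$$
 m(\bx,\sigma)\le\frac{\sigma}{\sqrt2}\Exp\Big(|w_0|+\big|\|w'\|-\sqrt N\big|\Big)\le2\sigma .
$$
For each fixed $a>1$, however, $m(\bx,\sigma)\to(a-1)/\sqrt2$, and so $m(\bx,\sigma)/\sigma\to\infty$. The perturbed input crosses $\Sigma$ and moves away from it again, and {\bf (CR2)} fails.
\end{example}

\section{The complex case}

From now on $\K=\C$ and $\Sigma=\{F=0\}$.

\subsection{The crossover}

Let $\sigma_*(\bx):=\inf\{\sigma>0:m(\bx,\sigma)\le2\sigma\}$. For comparison, an ill-posed base point has $m(\bx,\sigma)\le\sigma$ for all $\sigma$, by~\eqref{eq:klartag}. The first part of the next theorem locates the crossover. The second shows that asymptotically not even a constant factor is lost.

\begin{theorem}\label{thm:cross}
Let $\Sigma=\{F=0\}\subset\C^n$.
\begin{enumerate}
\item[\rm(i)] For all $\bx\in\C^n$ and $\sigma\ge2r(\bx)$ we have $m(\bx,\sigma)\le2\sigma$. Hence {\bf (CR2)} holds, and
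$$
 \frac{r(\bx)}{40}\le\sigma_*(\bx)\le2r(\bx).
$$
\item[\rm(ii)] Consider a sequence of such hypersurfaces, of any dimensions and degrees, with base points $\bx_j$ and numbers $\sigma_j>0$. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] $m(\bx_j,\theta\sigma_j)/\sigma_j\to\infty$ for every $\theta\in(0,1)$;
\item[\rm(b)] $\Prob\{\rho(\bx_j,w)\le\theta\sigma_j\}\to0$ for every $\theta\in(0,1)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Together with Proposition~\ref{prop:bridge}, part (i) shows that for $\|\bx\|=1$ and $\sigma\ge2r(\bx)$, the local analysis at $\bx$ is within $\frac12\ln d+C$ of that at the worst unit base point.

The difficulty in (i) is the following. If a random line meets $\Sigma$ at $y$, then perturbations of $y$ stay near $\Sigma$, by~\eqref{eq:klartag}. But the position of $y$ on the line depends on the line, so these are not Gaussian perturbations of $\bx$. We get around this by controlling all the points of a disc at once.

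\begin{proposition}\label{prop:key}
Let $x\in\C^n$ and $0<t<\tau$, and assume $p:=\Prob\{\rho(x,w)\le t\}>0$. Then
$$
 m(x,\tau)\le\tau\Big(1+\frac{t}{\sqrt{p(\tau^2-t^2)}}\Big).
$$
In particular,
\begin{equation}\label{eq:second}
 \Exp\delta(x+\tau w)^2\le4\tau^2\qquad\text{for all }\tau\ge2r(x).
\end{equation}
\end{proposition}

\begin{proof}
Put $f(w):=\delta(x+\tau w)$ and $\varepsilon:=t/\tau$. Expand $f=\sum_{a,b\ge0}f_{ab}$ in complex Hermite polynomials (see~\cite{Janson}). Here $f_{ab}$ lies in the Wiener chaos of order $a+b$ and satisfies $f_{ab}(e^{i\theta}w)=e^{i(a-b)\theta}f_{ab}(w)$, and $f_{00}=m(x,\tau)$. Since $f$ is $\tau$-Lipschitz and the real coordinates of $w$ have variance $\frac12$, the function
$$
 G(w):=\sum_{a,b}(a+b)|f_{ab}(w)|^2
$$
has mean $\frac12\Exp\|\nabla f\|^2\le\tau^2/2$.

For $|\lambda|<1$ and $v\in\C^n$, Mehler's formula gives
$$
 \Exp f\big(\lambda v+\sqrt{1-|\lambda|^2}\,w\big)=\sum_{a,b}\lambda^a\overline\lambda{}^{\,b}f_{ab}(v).
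$$
This holds for {\em every} $\lambda$ and $v$. Indeed, the law of $\lambda v+\sqrt{1-|\lambda|^2}\,w$ has a bounded density with respect to that of $w$, so the left-hand side is a continuous functional of $f\in L^2$. There are $k+1\le2k$ pairs with $a+b=k\ge1$. By Cauchy--Schwarz we get, for all $|\lambda|\le\varepsilon$,
\begin{equation}\label{eq:disc}
 \Big|m\big(x+\tau\lambda v,\ \tau\sqrt{1-|\lambda|^2}\big)-m(x,\tau)\Big|^2\le\frac{2\varepsilon^2}{1-\varepsilon^2}\,G(v).
\end{equation}

The set $\{v:\rho(x,v)\le t\}$ has Gaussian measure $p$, so it contains a point $v$ with $G(v)\le\tau^2/(2p)$. For this $v$ there is $|\lambda|\le\varepsilon$ with $x+\tau\lambda v\in\Sigma$. By~\eqref{eq:klartag}, the first mean in~\eqref{eq:disc} is then at most $\tau$. This proves the first claim.

For~\eqref{eq:second} we may assume $\tau>0$. Take $t=\tau/2$, so that $p\ge\frac12$ and $m(x,\tau)\le(1+\sqrt{2/3})\tau$. The variance is at most $\tau^2/2$, and $(1+\sqrt{2/3})^2+\frac12<4$.
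\end{proof}

Part (ii) needs a converse that loses arbitrarily little in the radius.

\begin{lemma}\label{lem:converse}
For $\bx\in\C^n$, $\sigma,\tau>0$ and $0<t<1$,
$$
 \Prob\Big\{\rho(\bx,w)\le\frac{\sqrt{\sigma^2+\tau^2}}t\Big\}\ge\Big(\frac2\pi\arccos t\Big)^2\exp\Big(-\frac{2m(\bx,\sigma)^2+\sigma^2}{\tau^2}\Big).
$$
\end{lemma}

\begin{proof}
Let $q:=\frac2\pi\arccos t$ and $A:=\{v:\rho(\bx,v)<1/t\}$, and let $z$ be standard Gaussian. Fix $x$ and a nearest point $y\in\Sigma$. Both $A$ and the law of $z$ are invariant under phases, so $\Prob\{e^{i\theta}(y-\bx)+\tau z\in A\}$ does not depend on $\theta$. Averaging over $\theta$ and applying Lemma~\ref{lem:cap} on the unit circle, we see that it is at least $q$.

The density of $z+(y-x)/\tau$ with respect to the law of $z$ has second moment $e^{2\delta(x)^2/\tau^2}$. Hence, by Cauchy--Schwarz,
$$
 \Prob\{x-\bx+\tau z\in A\}\ge q^2e^{-2\delta(x)^2/\tau^2}.
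$$
Now average over $x=\bx+\sigma w$. Then $x-\bx+\tau z$ has the law of $\sqrt{\sigma^2+\tau^2}\,w$. We conclude by Jensen's inequality and the bound $\Exp\delta(x)^2\le m(\bx,\sigma)^2+\sigma^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
The upper bounds in (i) follow from~\eqref{eq:second}. If $m(\bx,\sigma)\le2\sigma$, Theorem~\ref{thm:general} gives $r(\bx)\le40\sigma$.

Suppose (b) fails for some $\theta$, and fix $\theta'\in(\theta,1)$. Proposition~\ref{prop:key} with $t=\theta\sigma_j$ and $\tau=\theta'\sigma_j$ bounds $m(\bx_j,\theta'\sigma_j)/\sigma_j$ along a subsequence, so (a) fails.

Suppose (b) holds and fix $\theta\in(0,1)$. Choose $\varepsilon>0$ and $t<1$ with $\sqrt{\theta^2+\varepsilon^2}<t$. Apply Lemma~\ref{lem:converse} with $\sigma=\theta\sigma_j$ and $\tau=\varepsilon\sigma_j$. Its left-hand side tends to $0$, which forces $m(\bx_j,\theta\sigma_j)/\sigma_j\to\infty$.
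\end{proof}

\subsection{Local analysis}\label{sec:line}

At a fixed point, $\rho$ can be much smaller than $\delta$. We now show that this is rare at a perturbed point.

\begin{theorem}\label{thm:line}
Let $\Sigma=\{F=0\}\subset\C^n$, $\bx\in\C^n$ and $\sigma>0$. Let $s$ be uniform in $[\sigma^2,2\sigma^2]$, let $x:=\bx+\sqrt s\,w$, and let $z$ be standard Gaussian in $\C^n$.
\begin{enumerate}
\item[\rm(i)] If $\sigma\ge2r(\bx)$ then, for all $K\ge1$,
$$
 \Prob\Big\{\frac1K\le\frac{\delta(x)}{\rho(x,z)}\le K\Big\}\ge1-\frac C{K^2}.
$$
In particular,~\eqref{eq:line} holds.
\item[\rm(ii)] The conclusions of {\rm(i)} also hold if $x$ is standard Gaussian, or uniform on the unit sphere.
\item[\rm(iii)] For arbitrary $\sigma>0$, the same probability bound holds for the ratio $\min\{\delta(x),\sigma\}/\min\{\rho(x,z),\sigma\}$.
\end{enumerate}
\end{theorem}

The idea is to add the noise gradually, as a Brownian motion. By~\eqref{eq:klartag}, $\delta^2$ grows on average at rate at most $1$. By~\eqref{eq:second}, whenever $\delta$ is much larger than $r$, the quantity $\delta^2$ loses most of its value within a time of order $r^2$. Such losses must be paid for by slow growth, so they occupy little time.

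\begin{proposition}\label{prop:time}
Let $y\in\C^n$, $\sigma,K>0$ and $\eta\in(0,\infty]$, and put $\delta_\eta:=\min\{\delta,\eta\}$. If $s$ is uniform in $[0,\sigma^2]$ and $x:=y+\sqrt s\,w$, then
$$
 \Prob\{\delta_\eta(x)>Kr(x)\}\le\frac{20}{K^2}\Big(1+\frac{\delta_\eta(y)^2}{\sigma^2}\Big).
$$
\end{proposition}

\begin{proof}
We may assume $K^2>20$. By monotone convergence we may assume $\eta<\infty$, and it suffices to bound $\Prob\{x\in B\}$ for each $\varepsilon>0$, where
$$
 B:=\{v\in\C^n:\ \delta_\eta(v)\ge\max\{Kr(v),\varepsilon\}\}.
$$
When $F(w)\ne0$ the function $\rho(\cdot,w)$ is continuous. By Fatou's lemma $r$ is then lower semicontinuous, so $B$ is closed.

Let $(X_t)$ be a Brownian motion in $\C^n$ normalized so that $X_t$ has the law of $y+\sqrt t\,w$. Let $(\mathcal F_t)$ be its filtration, and put $Y_t:=\delta_\eta(X_t)^2$. By~\eqref{eq:klartag},
$$
 \Exp(Y_{t+u}\mid\mathcal F_t)\le\min\{\delta(X_t)^2+u,\eta^2\}\le Y_t+u .
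$$
Thus $Y_t-t$ is a continuous supermartingale.

Set $S_0:=0$ and, for $i\ge1$,
\begin{gather*}
 T_i:=\inf\{t\ge S_{i-1}:\ X_t\in B\text{ or }t\ge\sigma^2\},\\
 \ell_i:=\frac{4Y_{T_i}}{K^2}\,\mathbf 1_{\{T_i<\sigma^2\}},\qquad S_i:=T_i+\ell_i .
\end{gather*}
The $T_i$ and $S_i$ are bounded stopping times. Each nonzero $\ell_i$ is at least $4\varepsilon^2/K^2$, so $T_k\ge\sigma^2$ for some deterministic $k$. The process avoids $B$ during the intervals $[S_{i-1},T_i)$. Therefore
\begin{equation}\label{eq:occ}
 \sigma^2\Prob\{x\in B\}=\Exp\int_0^{\sigma^2}\mathbf 1_B(X_t)\,\mathrm dt\le\Exp\sum_{i\le k}\ell_i .
\end{equation}
These intervals are disjoint subsets of $[0,\sigma^2]$, so optional stopping gives
\begin{equation}\label{eq:gain}
 \Exp\sum_{i\le k}(Y_{T_i}-Y_{S_{i-1}})\le\Exp\sum_{i\le k}(T_i-S_{i-1})\le\sigma^2 .
\end{equation}

On the event $T_i<\sigma^2$ we have $X_{T_i}\in B$, whence $\sqrt{\ell_i}\ge2r(X_{T_i})$. As $\ell_i$ is $\mathcal F_{T_i}$-measurable, the strong Markov property and~\eqref{eq:second} yield $\Exp(Y_{S_i}\mid\mathcal F_{T_i})\le4\ell_i$ on this event, while $Y_{T_i}=K^2\ell_i/4$. Off this event $S_i=T_i$. Hence
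\begin{equation}\label{eq:loss}
 \Exp\sum_{i\le k}(Y_{S_i}-Y_{T_i})\le\Big(4-\frac{K^2}4\Big)\Exp\sum_{i\le k}\ell_i\le-\frac{K^2}{20}\Exp\sum_{i\le k}\ell_i .
\end{equation}
The left-hand sides of~\eqref{eq:gain} and~\eqref{eq:loss} add up to $\Exp Y_{S_k}-Y_0\ge-Y_0$. So $\Exp\sum\ell_i\le20(\sigma^2+Y_0)/K^2$, and~\eqref{eq:occ} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Take $\eta=\infty$ for (i) and $\eta=\sigma$ for (iii). The point $x$ can be generated by drawing $y=\bx+\sigma w$ and then perturbing $y$ as in Proposition~\ref{prop:time}. In both cases $\Exp\delta_\eta(y)^2\le4\sigma^2$; for (i) this is~\eqref{eq:second}. Almost surely $x\notin\Sigma$, and $Z:=\delta_\eta(x)/r(x)$ satisfies $\Prob\{Z>u\}\le100/u^2$ for all $u>0$.

Let $V$ be independent of $x$, with $\Prob\{V\ge u\}=\exp(-\frac12(u/8-3)_+^2)$. By~\eqref{eq:tail}, conditionally on $x$ the ratio $r(x)/\rho(x,z)$ is stochastically dominated by $V$. Hence
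$$
 \Prob\{\delta_\eta(x)>K\rho(x,z)\}\le\Prob\{ZV>K\}\le\frac{100\Exp V^2}{K^2}=\frac C{K^2}.
$$
Let $R:=\delta_\eta(x)/\min\{\rho(x,z),\eta\}$ and $K\ge1$. If $R>K$, then $\delta_\eta(x)>K\rho(x,z)$. If $R<1/K$, then $\rho(x,z)>K\delta(x)$, which has probability at most $K^{-2}$ by~\eqref{eq:easy}. This proves the probability bounds in (i) and (iii). Integrating them gives $\Exp|\ln R|\le C$.

For (ii), take $\bx=0$. Then $r(\bx)=0$, and $\delta(x)/\rho(x,z)$ does not change when $x$ is rescaled.
\end{proof}

\begin{example}
We show that (i) fails for a fixed variance, and that the order $K^{-2}$ is optimal. Let $U$ be a finite $\frac1N$-net of the unit sphere of $\C^N$, and
$$
 F(x):=x_1\prod_{u\in U}\big(x_0-\langle x',u\rangle\big),\qquad \bx:=e_0 .
$$
Then $r(\bx)=0$. Fix $a\in(0,1)$, put $x=\bx+\sqrt{a/N}\,w$, and let $N\to\infty$. All limits below are in probability.

We have $x_0\to1$ and $\|x'\|^2\to a$, so $x$ stays at a distance of order $1$ from the hyperplanes indexed by $U$. Hence $\delta(x)=\sqrt{a/N}\,|w_1|$ with probability tending to $1$. The vector $x'+\sqrt{(1-a)/N}\,z'$ has norm tending to $1$. For a nearest $u\in U$ we get $\langle x',u\rangle\to a$ and $\langle z',u\rangle/\sqrt N\to\sqrt{1-a}$. The corresponding root of $F(x+\lambda z)$ is
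$$
 \lambda=\frac{x_0-\langle x',u\rangle}{\langle z',u\rangle-z_0},\qquad\text{so that}\qquad \sqrt N\,|\lambda|\to\sqrt{1-a}.
$$
Thus $\delta(x)/\rho(x,z)\ge(1-o(1))\sqrt{a/(1-a)}\,|w_1|$, and the coefficient is unbounded as $a\to1$. If instead $a$ is uniform in $[\frac12,1]$, as in the theorem with $\sigma^2=\frac1{2N}$, the ratio exceeds a given $K\ge1$ with probability at least $c/K^2$ for large $N$.
\end{example}

\subsection{The earliest crossover}

We end with what the condition number of the base point says about its crossover. By Theorem~\ref{thm:cross}, it is enough to study $r(\bx)$.

\begin{theorem}\label{thm:early}
Let $\Sigma=\{F=0\}\subset\C^n$, with $F$ of degree $d$, and let $\|\bx\|=1$. Then
$$
 \frac{c\,n^{-\frac12+\frac1{2d}}}{\msC(\bx)}\le r(\bx)\le\frac{5}{4\,\msC(\bx)} .
$$
For all $n\ge2$, $d\ge1$ and $\sqrt2\le\kappa<\infty$, each bound is attained, up to an absolute factor, by some $F$ and $\bx$ with $\msC(\bx)=\kappa$.
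\end{theorem}

The exponent comes from the largest ratio between the Frobenius and spectral norms of a symmetric tensor. Estimates of this ratio like the one below, and their near-optimality for random forms, are known; see~\cite{KT}. We write $\|Q\|_\infty$ for the maximum of $|Q|$ on the unit sphere.

\begin{lemma}\label{lem:form}
A form $Q$ of degree $k\ge1$ on $\C^n$ satisfies $\|\nabla Q(z)\|\le ek\|Q\|_\infty\|z\|^{k-1}$. If $k\le n$, then $\Exp|Q(w)|^2\le e^2k(2n)^{k-1}\|Q\|_\infty^2$.
\end{lemma}

\begin{proof}
For unit $z,v$ and $|\zeta|=1/k$ we have $|Q(z+\zeta v)|\le e\|Q\|_\infty$. Cauchy's estimate gives the first claim. Monomials are orthogonal, with $\Exp|w^\alpha|^2=\alpha!$, so $\Exp\|\nabla Q(w)\|^2=k\Exp|Q(w)|^2$. Finally, $\Exp\|w\|^{2k-2}=n(n+1)\cdots(n+k-2)\le(2n)^{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:early}]
We may assume $\delta:=\delta(\bx)>0$. The upper bound is~\eqref{eq:easy} with $K=\frac54$. If $F$ is a power of a linear form, then $r(\bx)=\delta/\sqrt{\ln2}$, so this bound is attained.

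For the lower bound write
$$
 P(z):=\frac{F(\bx+\delta z)}{F(\bx)}=1+\sum_{k=1}^dP_k(z),
$$
with $P_k$ homogeneous of degree $k$. Put $h:=1/\rho_P=\delta/\rho(\bx,\cdot)$. It suffices to show that $h(w)\le Cn^{\frac12-\frac1{2d}}$ with probability at least $\frac23$.

As $P$ has no zero in the open unit ball, $h(z)\le\|z\|$. If $d\ge\ln n$ we are done, because $n^{1/2d}\le\sqrt e$ and $\Prob\{\|w\|^2\le3n\}\ge\frac23$.

Let $d<\ln n$. For unit $z$ we have $P(\lambda z)=\prod_{j=1}^d(1-\mu_j\lambda)$ with all $|\mu_j|\le1$. Hence $\|P_k\|_\infty\le\binom dk\le(ed/k)^k$. Except with probability $\sum_k4^{-k}\le\frac13$, we have $|P_k(w)|^2\le4^k\Exp|P_k(w)|^2$ for all $k$. Also $P(\lambda w)\ne0$ as long as $|\lambda^kP_k(w)|\le2^{-k}$ for all $k$. With Lemma~\ref{lem:form} this gives
$$
 h(w)\le2\max_k|P_k(w)|^{1/k}\le C\max_k\frac dk\,n^{\frac12-\frac1{2k}} .
$$
For $u:=d/k\ge1$ we have $u\,n^{-u/2d}\le u\,e^{-(u-1)/2}n^{-1/2d}\le2n^{-1/2d}$. The lower bound follows.

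To see that it is attained, let $Q(z)=\sum a_{i_1\dots i_d}z_{i_1}\cdots z_{i_d}$ be a form on $\C^N$ with independent standard complex Gaussian coefficients. For each $z\neq0$, the scalar $Q(z)/\|z\|^d$ is standard Gaussian. The unit sphere has a $\frac1{2ed}$-net with at most $(1+4ed)^{2N}$ points. By the gradient bound in Lemma~\ref{lem:form}, $\|Q\|_\infty$ is at most twice the maximum of $|Q|$ on this net. So each of the inequalities
$$
 \|Q\|_\infty^2\le CN\ln(2d),\qquad|Q(w')|\ge\|w'\|^d/10,\qquad\|w'\|^2\ge cN
$$
holds with probability at least $0.99$, the first by a union bound. By Fubini's theorem and normalization, there is a form $Q$ with $\|Q\|_\infty=1$ such that
$$
 \Prob\big\{|Q(w')|^{1/d}\ge c\,n^{\frac12-\frac1{2d}}\big\}\ge0.9 .
$$

Let $a:=(\kappa^2-1)^{-1/2}\le\sqrt2/\kappa$, $F(x):=(ax_0)^d-Q(x')$ and $\bx:=e_0$. On $\Sigma$ we have $\|x'\|\ge a|x_0|$, with equality at some nonzero point. Hence $\delta(\bx)=a/\sqrt{1+a^2}=1/\kappa$.

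Fix $w'$ and a $d$-th root $\xi$ of $Q(w')$. Then $F(\bx+\lambda w)$ vanishes at $\lambda=(\xi/a-w_0)^{-1}$. Since the phase of $w_0$ is uniform, $|\xi/a-w_0|\ge|\xi|/(2a)$ with probability at least $\frac56$. As $0.9\cdot\frac56>\frac12$, we conclude that $r(\bx)\le Cn^{-\frac12+\frac1{2d}}/\kappa$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{Armentano}
D.~Armentano. Stochastic perturbations and smooth condition numbers. {\em J. Complexity} 26, 2010.

\bibitem{BCLairez}
P.~B\"urgisser, F.~Cucker and P.~Lairez. Rigid continuation paths II. Structured polynomial systems. arXiv:2010.10997.

\bibitem{BCLcomplex}
P.~B\"urgisser, F.~Cucker and M.~Lotz. Smoothed analysis of complex conic condition numbers. {\em J. Math. Pures Appl.} 86, 2006.

\bibitem{BCLreal}
P.~B\"urgisser, F.~Cucker and M.~Lotz. The probability that a slightly perturbed numerical analysis problem is difficult. {\em Math. Comp.} 77, 2008.

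\bibitem{CK}
F.~Cucker and T.~Krick. On local analysis. arXiv:1905.08321.

\bibitem{Demmel}
J.~Demmel. The probability that a numerical analysis problem is difficult. {\em Math. Comp.} 50, 1988.

\bibitem{HSW}
X.~Hu, Z.~Song and X.~Wu. Least singular values of Gaussian matrices with deterministic shifts. arXiv:2610.27008.

\bibitem{Janson}
S.~Janson. {\em Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KL}
C.~Kenney and A.~Laub. Small-sample statistical condition estimates for general matrix functions. {\em SIAM J. Sci. Comput.} 15, 1994.

\bibitem{Klartag}
B.~Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. {\em J. Geom. Anal.} 28, 2018. arXiv:1702.02315.

\bibitem{KT}
K.~Kozhasov and J.~Tonelli-Cueto. Probabilistic bounds on best rank-one approximation ratio. arXiv preprint, 2022.

\bibitem{Ledoux}
M.~Ledoux. {\em The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

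\bibitem{Ransford}
T.~Ransford. {\em Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{SW}
N.~Sibony and P.-M.~Wong. Some results on global analytic sets. In {\em S\'eminaire Lelong--Skoda}, Lecture Notes in Math. 822, Springer, 1980.

\end{thebibliography}}

\end{document}
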